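# $\mathrm{SVM}^{\mathrm{pool}}_{\mathrm{pAUC}}$: Least and Minimal Convex Upper Bounds for Optimizing Partial AUC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial area under the ROC curve measures ranking quality between two false positive rates $\alpha$ and $\beta$. Narasimhan and Agarwal showed that their method $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ minimizes a tighter convex upper bound on the partial AUC risk than the earlier structural SVM. We study how much further this bound can be lowered. For every range $[\alpha,\beta]$, we give an explicit tighter convex upper bound whose most-violated constraint can be found in near-linear time. When $\beta\le 2\alpha$, it is the pointwise least of all convex upper bounds below that of $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$. For wider ranges a least bound need not exist, and we construct a minimal one, which cannot be lowered at any point. This construction takes quasi-polynomially many arithmetic operations, and polynomially many when $\alpha>0$ is fixed and positives do not greatly outnumber negatives. For $\alpha>0$, there are samples on which the new methods attain zero risk while $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ has risk arbitrarily close to $\alpha/\beta$. For $\alpha=0$ and $n$ negatives, the largest possible pointwise improvement is a factor $\Theta(\log n\beta)$.

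**Keywords:** Partial AUC, SVM, Convex Surrogates, Cutting-Plane Method

## 1. INTRODUCTION

In applications such as medical screening and drug discovery, only part of the ROC curve matters, and a scoring function is judged by its partial AUC (pAUC) in a false positive range $[\alpha,\beta]$. The corresponding empirical risk is discontinuous, so support vector methods minimize a convex upper bound on it. The main theorem of Narasimhan and Agarwal [1, Theorem 4] shows that the bound $\xi_{\rm tight}$ used by $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ removes a non-negative term from their earlier bound [2]. It leaves open whether more can be removed.

In this paper we carry the tightening to its end. Writing $R$ for the empirical pAUC risk, we construct convex functions with

$$R\;\le\;\xi_{\min}\;\le\;\xi_{\rm pool}\;\le\;\xi_{\rm tight}.$$

The bound $\xi_{\rm pool}$ is explicit and costs near-linear time to evaluate. For $\alpha>0$, it is at every point within a factor $\lceil\log_2(\beta/\alpha)\rceil$ of *every* convex function between $R$ and $\xi_{\rm tight}$ (Theorem 3). No finite factor holds for $\xi_{\rm tight}$ itself. In particular, $\xi_{\rm pool}$ is the least such function when $\beta\le2\alpha$, which covers both ranges with $\alpha>0$ in the experiments of [1]. The bound $\xi_{\min}$ is minimal for every range, including the full AUC: no other convex upper bound on $R$ lies below it (Theorem 5).

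**Related Work.** The methods of [1, 2] build on Joachims' structural SVM for the AUC [4], and the journal version [3] retains $\xi_{\rm tight}$ as its convex surrogate. Later work has concentrated on scalable solvers, non-convex surrogates and instance-wise reformulations [5, 6, 7]; see [8] for a survey. We know of no earlier convex upper bound that improves on $\xi_{\rm tight}$ pointwise. For the full AUC, the buffered AUC [9], a scale-optimized pairwise hinge loss, is described as a tightest bound. That notion of tightness treats the pairwise ranking error as an arbitrary random variable, whereas we use the fact that $mn$ pairwise errors come from only $m+n$ scores.

Several ingredients have precedents. TopPushK [10] compares positives with the mean of the top negatives, and Kar et al. [11] average positive scores to bound precision@$k$. Our grouping step resembles the pool-adjacent-violators algorithm, and the fact that averaging cannot increase a symmetric convex function is classical [12].

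**Organization.** Section 2 gives background. Section 3 establishes limits on any improvement of $\xi_{\rm tight}$. Section 4 presents the new formulation, and Section 5 its solver. Section 6 constructs the minimal bound, and Section 7 quantifies the gains.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

The sample has $m$ positive and $n$ negative instances in $\mathbb R^d$. As in [1], we take $a=n\alpha$ and $b=n\beta$ to be integers with $0\le a<b\le n$. A weight vector $w$ yields the score vector $s=(u,v)\in\mathbb R^m\times\mathbb R^n$, where $u_i=w^\top x_i^+$ and $v_j=w^\top x_j^-$. We regard all bounds as functions of $s$. Convexity in $s$ is the same as convexity in $w$ for all samples.

Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the sorted negative scores. The *rank* of positive $i$ is $r_i=|\{j\le b: v_{(j)}\ge u_i\}|$, and the pAUC risk is

$$R(s)=\sum_{i=1}^m (r_i-a)_+ .$$

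Dividing by $m(b-a)$ gives the normalized risk. Ties count as errors, as in [3]. This convention does not affect which continuous functions bound the risk.

A function of $s$ is *symmetric* if it is invariant under permutations of $u$ and of $v$. Replacing some coordinates of $u$, or of $v$, by their mean cannot increase a symmetric convex function.

### 2.2 Quick Review of $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ [1]

For a set $J$ of negatives and an integer $0\le r\le b$, define

$$\varphi_{i,J}(s)=(|J|-a)_++\sum_{j\in J}(v_j-u_i),$$

$$V(r)=\sum_{j\le r}v_{(j)},\qquad f_r(x)=(r-a)_++V(r)-rx .$$

Problem OP2 of [1] has one constraint for each ordering of the positives relative to a set of $b$ negatives. If the ordering places the set $J_i$ above positive $i$, the unnormalized constraint reads $\xi\ge\sum_i\varphi_{i,J_i}(s)$. Each term is maximized by a prefix of the sorted negatives, and any choice of prefixes is a valid ordering. The smallest feasible slack is therefore

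$$\xi_{\rm tight}(s)=\sum_{i=1}^m\max_{|J|\le b}\varphi_{i,J}(s)=\sum_{i=1}^m\max_{0\le r\le b}f_r(u_i).\tag{1}$$

For $a=0$ this is the pairwise hinge loss on the top $b$ negatives. We use the exact value (1) throughout.

Call a convex function $L$ *admissible* if $R\le L\le\xi_{\rm tight}$. An admissible $L$ is *least* if it lies below every admissible function. It is *minimal* if no other convex function lies between $R$ and $L$.

## 3. CHARACTERIZATION OF THE ROOM BELOW $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$

We first identify a part of $\xi_{\rm tight}$ that every improvement must keep. For $a<r\le b$, let

$$G_r(s)=\sum_{i=1}^m\big(f_r(u_i)\big)_+,\qquad \xi_{\rm floor}=\max_{a<r\le b}G_r .$$

Up to scale and margin, $G_r$ is the TopPushK objective [10].

**Theorem 1.** *Every admissible $L$ satisfies $L\ge\xi_{\rm floor}$.*

*Proof.* The function $\xi_{\rm floor}$ is the maximum of the affine functions $g=\sum_{i\in I}\varphi_{i,J}$ over sets $I$ of positives and sets $J$ with $a<|J|\le b$. Fix $I$ and $J$. Let $s^\circ$ equal $0$ on $I$ and $J$, $2$ on the other positives, and $-2$ on the other negatives.

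At $s^\circ$, the unique maximizer in (1) is $J$ for $i\in I$ and $\emptyset$ for $i\notin I$. Hence $\xi_{\rm tight}=g$ near $s^\circ$. Also $g(s^\circ)=R(s^\circ)$, so $L(s^\circ)=g(s^\circ)$. Any subgradient of $L$ at $s^\circ$ is thus a subgradient of $\xi_{\rm tight}$ there, and must equal $\nabla g$. It follows that $L\ge g$. ∎

For wide ranges, no single bound can be best everywhere.

**Theorem 2.** *If $b\ge2a+3$ and $m$ is sufficiently large, there is no least admissible function.*

*Proof.* Let $c=a+1$ and fix $1<\delta<1+1/c$. Take disjoint sets $N_1,N_2$ of $c$ and $c+1$ negatives. Define $s^\circ$ by $u_i=\delta$ for $i<m$ and $u_m=0$, with $v$ equal to $\delta$ on $N_1$, $0$ on $N_2$, and $-2$ elsewhere. Then $R(s^\circ)=(m-1)+(c+2)$. Direct evaluation at $s^\circ$ gives:

- For $i<m$, we have $\varphi_{i,N_1}=1$, and $\varphi_{i,J}\le2-\delta<1$ for every other $J$.
- We have $\varphi_{m,J}\le c+2+\delta|J\cap N_1|$, with equality exactly when $J=N_1\cup N_2$.
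- If $J\cap N_2=\emptyset$, then $\varphi_{m,J}\le1+\delta c<c+2$.

The *pattern* of a score vector $s$ is $(J_1,\dots,J_m)$, where $J_i$ consists of those top-$b$ negatives with $v_j\ge u_i$. Ties among negatives are broken by index. The affine function $g=\sum_i\varphi_{i,J_i}$ satisfies $g\le\xi_{\rm tight}$, and $g\ge R$ on vectors with this pattern. If $J_m\cap N_2=\emptyset$, then $g(s^\circ)<R(s^\circ)$. For large $m$, the same holds if fewer than $c$ indices $i<m$ have $J_i=N_1$.

For each remaining pattern, modify $g$ as follows. Choose $j^*\in J_m\cap N_2$. For each $j\in J_m\cap N_1$, choose a different $i<m$ with $J_i=N_1$, and replace $\varphi_{i,N_1}$ by $\varphi_{i,N_1}+v_{j^*}-u_i$. The replacement is at most $\varphi_{i,N_1\cup\{j^*\}}$, so still $g\le\xi_{\rm tight}$. On vectors with this pattern,

$$(v_{j^*}-u_i)+(v_j-u_m)=(v_j-u_i)+(v_{j^*}-u_m)\ge0 .$$

Each added term is thus offset by its own term of $\varphi_{m,J_m}$, and $g\ge R$ still holds there. The modification lowers $g(s^\circ)$ by $\delta|J_m\cap N_1|$. Hence $g(s^\circ)\le R(s^\circ)$, with equality only for the pattern of $s^\circ$.

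The maximum of these finitely many functions is admissible, equals $R$ at $s^\circ$, and is affine near $s^\circ$. Two choices of $j^*$ for the pattern of $s^\circ$ give two such bounds with different gradients. A subgradient at $s^\circ$ of a least admissible function would have to equal both. ∎

**Insights for a Better Formulation.** In (1), each positive chooses its own value of $r$. Theorem 1 forces only those constraints in which all penalized positives share one value $r>a$. This suggests pooling positives of similar rank and assigning them a common value.

## 4. NEW FORMULATION: $\mathrm{SVM}^{\mathrm{pool}}_{\mathrm{pAUC}}$

Let $\nu(y)=\max(2y-1,\,2a+3)$. Call $Z\subseteq\{a+1,\dots,b\}$ *sparse* if $z\ge\nu(y)$ for all $y<z$ in $Z$. Define

$$\xi_{\rm pool}(s)=\max_{Z\text{ sparse}}\ \sum_{i=1}^m\ \max_{r\in Z\cup\{0\}}f_r(u_i).\tag{2}$$

The method $\mathrm{SVM}^{\mathrm{pool}}_{\mathrm{pAUC}}$ solves

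$$\min_w\ \tfrac12\|w\|_2^2+\frac{C}{m(b-a)}\,\xi_{\rm pool}(s).\tag{OP}$$

**Theorem 3.** *For every range $[\alpha,\beta]$, the function $\xi_{\rm pool}$ is admissible. Moreover, every admissible $L$ satisfies*

$$\xi_{\rm pool}\le\kappa L,\qquad \kappa=\max\Big\{1,\Big\lceil\log_2\frac b{a+1}\Big\rceil\Big\}.$$

*In particular, if $b\le2a+2$, as holds whenever $\beta\le2\alpha$, the least admissible function is*

$$\xi_{\rm pool}(s)=\max_{a<r\le b}\ \sum_{i=1}^m\Big(r-a+\sum_{j\le r}(v_{(j)}-u_i)\Big)_+ .$$

*Proof.* Each $V(r)$ is convex in $v$, so $\xi_{\rm pool}$ is convex. Comparing (2) with (1) gives $\xi_{\rm pool}\le\xi_{\rm tight}$.

To prove $\xi_{\rm pool}\ge R$, extend $V$ to real arguments by linear interpolation. Process the positives of rank greater than $a$ in increasing order of rank. A positive joins the current group if its rank is at most twice the group's current mean rank. Otherwise it starts a new group. We claim that a group with mean rank $\rho$ and mean score $\bar u$ always satisfies

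$$V(\rho)/\rho\ge\bar u.\tag{3}$$

For a single positive of rank $r$, this follows from $V(r)/r\ge v_{(r)}\ge u_i$. Suppose a positive of rank $r\in[\rho,2\rho]$ joins a group of size $t$. The new mean rank $\rho'$ satisfies $\rho\le\rho'\le r$ and $\rho/\rho'\ge(t+1)/(t+2)\ge t/(t+1)$. Since $V(\rho)/\rho\ge v_{(r)}$,

$$\frac{V(\rho')}{\rho'}\ \ge\ \frac{\rho}{\rho'}\cdot\frac{V(\rho)}{\rho}+\Big(1-\frac\rho{\rho'}\Big)v_{(r)}\ \ge\ \frac{t}{t+1}\cdot\frac{V(\rho)}\rho+\frac{v_{(r)}}{t+1}.$$

The right side is at least the new mean score, which proves (3).

For a completed group $I$, inequality (3) gives

$$\sum_{i\in I}f_\rho(u_i)\ge|I|(\rho-a)=\sum_{i\in I}(r_i-a).$$

The left side is affine in $\rho$ between consecutive integers. So some $z\in\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ also satisfies $\sum_{i\in I}f_z(u_i)\ge\sum_{i\in I}(r_i-a)$.

Every rank in a later group exceeds $2\rho$, so the integer $z'$ chosen for that group also exceeds $2\rho$. As $2\rho>2z-2$ and $2\rho\ge2a+2$, we get $z'\ge\nu(z)$. The chosen integers therefore form a sparse set, and summing over groups gives $\xi_{\rm pool}\ge R$.

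Finally, if $z_1<\dots<z_k$ is sparse and $k\ge2$, then $b>z_k-1\ge2^{k-1}(a+1)$. Hence sparse sets have at most $\kappa$ elements. By Theorem 1,

$$\xi_{\rm floor}\le\xi_{\rm pool}\le\max_{Z\text{ sparse}}\sum_{r\in Z}G_r\le\kappa\,\xi_{\rm floor}\le\kappa L.\qquad∎$$

Together with Theorem 2, this shows that a least admissible function exists for all $m$ if and only if $b\le2a+2$.

## 5. OPTIMIZATION METHOD FOR $\mathrm{SVM}^{\mathrm{pool}}_{\mathrm{pAUC}}$

The constraints of (OP) are a subset of those of $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$. The cutting-plane iteration bound of [13], used in [1, Section 5.1], depends on the constraints only through bounds on their norms and offsets. It therefore applies unchanged, and we only need to find the most-violated constraint.

**Theorem 4.** *A maximizer in (2), and the corresponding constraint, can be computed in time $O\big((m+n)\log^3(m+n)+(m+n)d\big)$. When $b\le 2a+2$, the factor $\log^3$ improves to $\log$.*

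*Proof.* For $a<y<z\le b$, write

$$f_y(x)=y(\theta_y-x),\qquad f_z(x)-f_y(x)=(z-y)(\theta_{yz}-x),$$

where $\theta_y=1+(V(y)-a)/y$ and $\theta_{yz}=1+(V(z)-V(y))/(z-y)$. Let $c(y,z)=\sum_i(f_z(u_i)-f_y(u_i))_+$. After sorting and computing prefix sums, each $G_y$ or $c(y,z)$ takes one binary search among the $u_i$. This proves the second claim.

*Recursion.* Consider a sparse set $z_1<\dots<z_k$. Concavity of $V$ gives $\theta_{z_1z_2}\ge\theta_{z_2z_3}\ge\cdots$. If $k\ge2$ and $\theta_{z_1}<\theta_{z_1z_2}$, then $f_{z_2}>f_{z_1}$ wherever $f_{z_1}>0$, so $z_1$ can be deleted. Otherwise all the thresholds are in order, and the value of the set telescopes to $G_{z_1}+\sum_lc(z_l,z_{l+1})$. With empty maxima equal to zero, we obtain

$$W(y)=\max_{z\ge\nu(y)}\big[c(y,z)+W(z)\big],$$

$$\xi_{\rm pool}=\max_y\Big\{G_y+\max_{z\ge\nu(y),\ \theta_{yz}\le\theta_y}\big[c(y,z)+W(z)\big]\Big\}.$$

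Since $\theta_{yz}$ is non-increasing in $z$, each maximum over $z$ ranges over an interval, which binary search finds.

*Fast evaluation.* For $y<y'<z<z'$, we have

$$c(y,z)+c(y',z')\ge c(y,z')+c(y',z).\tag{4}$$

To see this, let $A,B,C,D$ be the values of the concave sequence $r\mapsto f_r(u_i)$ at $y,y',z,z'$. It suffices that $\max(A,C)+\max(B,D)\ge\max(A,D)+\max(B,C)$. Concavity gives $B\ge C\ge D$ or $A\le B\le C$, and the inequality holds in either case.

The row maxima of a matrix satisfying (4) can be found with a number of evaluations linear in its number of rows plus columns [14]. Adding $W(z)$ to column $z$ preserves (4).

Compute $W$ in batches $2^l\le y-1<2^{l+1}$, in decreasing order of $l$. Each batch needs only values from earlier batches. Within a batch, split each interval of $z$ into $O(\log b)$ dyadic intervals, and apply [14] once per dyadic interval to the rows that use it. This takes $O(b\log b)$ evaluations. There are $O(\log b)$ batches, plus one for the final formula. Backtracking recovers $Z$, and the thresholds give each positive's value of $r$. ∎

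## 6. A MINIMAL BOUND FOR EVERY RANGE

We now lower $\xi_{\rm pool}$ until no further improvement is possible. Let $D=\lceil(m+b)/(a+1)\rceil$. Call $s$ *sorted* if $u$ and $v$ are both non-increasing.

**Theorem 5.** *For every range $[\alpha,\beta]$, there is a symmetric minimal admissible function $\xi_{\min}\le\xi_{\rm pool}$ that is a maximum of $(m+n)^{O(K)}$ affine functions of the sorted scores, where*

$$K=\min\big\{5\log_{3/2}(mb)+5,\ D^{O(1)}\big\}.$$

*These functions depend only on $m,n,a,b$, and can be computed with $(m+n)^{K^{O(1)}}$ real arithmetic operations and comparisons. Both bounds are quasi-polynomial in general, and polynomial when $\alpha>0$ is fixed and $m=O(n)$.*

The difficulty is that $R$ has exponentially many pieces, even up to symmetry. We first show that few of them need to be checked.

### 6.1 Reduction to Rankings with Few Steps

A *profile* is a sequence $\lambda_1\le\dots\le\lambda_m$ with entries in $\{0\}\cup\{a+1,\dots,b\}$. Its *steps* are its distinct nonzero entries. Put

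$$h(\lambda)=\sum_i(\lambda_i-a)_+,\qquad \mathcal C_\lambda=\{s: u_i\le v_j\text{ whenever }j\le\lambda_i\}.$$

Then $R\ge h(\lambda)$ on the convex cone $\mathcal C_\lambda$, and every sorted $s$ lies in some $\mathcal C_\lambda$ with $h(\lambda)=R(s)$. Sorting preserves $\mathcal C_\lambda$, because for $\lambda_i>0$ the scores $u_i,\dots,u_m$ are all at most $v_{(\lambda_i)}$.

Let $\Lambda$ be the set of profiles with at most $K$ steps, so that $|\Lambda|\le(m+n)^{O(K)}$.

**Lemma 1.** *If $L$ is symmetric and convex, and $L\ge h(\lambda)$ on $\mathcal C_\lambda$ for all $\lambda\in\Lambda$, then $L\ge R$.*

*Proof.* Let $\lambda$ be any profile, with steps $j_1<\dots<j_p$, and put $j_0=0$. Let $m_k$ be the multiplicity of $j_k$, and set $n_k=j_k-j_{k-1}$ and $\sigma_k=n_k/m_k$.

*Pooling moves.* Fix $k<p$ and positive integers $\ell\le m_k$, $e\le n_{k+1}$ and $\tau\le m_{k+1}+\dots+m_p$ with $e\ell\le n_k\tau$. Let $I$ consist of the last $\ell$ indices with entry $j_k$ and the next $\tau$ indices. The move $(\ell,\tau,e)$ sets the entries in $I$ to $j_k+e$, and lowers the other entries equal to $j_k$ to $j_{k-1}$. Call the resulting profile $\mu$.

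Given a sorted $s\in\mathcal C_\lambda$, average $u$ over $I$ and $v$ over $J=\{j_{k-1}+1,\dots,j_k+e\}$. The two means satisfy

$$\bar u\le\frac{\ell v_{j_k}+\tau v_{j_{k+1}}}{\ell+\tau}\le\frac{n_kv_{j_k}+ev_{j_{k+1}}}{n_k+e}\le\bar v .$$

In $\mu$, each positive outside $I$ is compared with all of $J$ or with none of it. Hence the averaged vector lies in $\mathcal C_\mu$, and so

$$\inf_{\mathcal C_\lambda}L\ge\inf_{\mathcal C_\mu}L.$$

The move changes the sum of the entries by

$$\Delta=\ell e-(m_k-\ell)n_k-\sum_{i\in I:\,\lambda_i>j_k}(\lambda_i-j_k-e).$$

The number of nonzero entries does not grow, so $h(\mu)\ge h(\lambda)+\Delta$. If $\tau=m_{k+1}$, the number of steps drops by one.

Apply moves with $\Delta>0$, or with $\Delta=0$ and $\tau=m_{k+1}$, for as long as possible. This process terminates. It suffices to show that a terminal profile has $p\le K$.

*First bound.* If $\sigma_{k+1}\le\sigma_k$, the move $(m_k,m_{k+1},n_{k+1})$ is allowed and has $\Delta>0$. So $\sigma_k$ is strictly increasing.

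Call $k$ *slow* if $\sigma_{k+1}\le\frac32\sigma_k$. Since $\lceil x/2\rceil\le2x/3$ for integers $x\ge2$, the following moves are allowed at a slow $k$ and have $\Delta\ge0$:

- $(m_k,\,m_{k+1},\,\lceil n_{k+1}/2\rceil)$, if $m_k\ge m_{k+1}$ and $n_{k+1}\ge2$;
- $(\lceil m_k/2\rceil,\,m_{k+1},\,n_{k+1})$, if $n_{k+1}\ge n_k$ and $m_k\ge2$.

As $\sigma_{k+1}>\sigma_k$, we have $m_k>m_{k+1}$ or $n_{k+1}>n_k$. In a terminal profile, a slow index is therefore of type I, meaning $n_{k+1}=1<n_k$, or of type II, meaning $m_k=1<m_{k+1}$.

Consecutive indices cannot have the same type. Type I at $k$ followed by type II at $k+1$ forces $\sigma_{k+1}=1$, which can happen only once. So no five consecutive indices are all slow, and

$$\sigma_{k+5}\ge\tfrac32\sigma_k .\tag{5}$$

Since $1/m\le\sigma_k\le b$, we obtain $p\le5\log_{3/2}(mb)+5$.

*Second bound.* We have $\sigma_1\ge(a+1)/m\ge1/D$. By (5), there is $k_0=O(\log D)$ with $\sum_{k>k_0}1/\sigma_k\le1/2$. Put $k_1=k_0+D$, and suppose $p>k_1$.

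For $k<p$, take $\ell=m_k$, $\tau=\lceil1/\sigma_k\rceil$ and $e=\lfloor\sigma_k\tau\rfloor\ge1$. Here $\tau\le D$, and $\tau=1$ for $k>k_0$, so $k+\tau\le p$. If $\sigma_k\le1$ then $e=1$, and otherwise $e\le\sigma_k<\sigma_{k+1}\le n_{k+1}$. The move is therefore allowed, and $\Delta\le0$ gives

$$m_ke\le\tau\,(j_{k+\tau}-j_k).\tag{6}$$

For $k\le k_0$, combining (6) with $e\ge\sigma_k\tau/2$ gives $j_{k_1}-j_k\ge n_k/2$. Hence $j_{k_1}-j_{k-1}\le3(j_{k_1}-j_k)$. Iterating yields $j_{k_1}-j_{k_0}\ge3^{-k_0}(a+1)$. So some $k^*\in(k_0,k_1]$ has $n_{k^*}\ge3^{-k_0}(a+1)/D$.

For $k>k_0$, (6) gives $n_{k+1}\ge n_k(1-1/\sigma_k)$. Thus $n_k\ge n_{k^*}/2$ for all $k\ge k^*$. Since $\sum_kn_k\le b\le D(a+1)$, we conclude that $p\le k_1+2\cdot3^{k_0}D^2=D^{O(1)}$. ∎

### 6.2 Construction of the Bound

The *blocks* of a profile are the sets of positives with equal entries, together with the intervals into which its steps cut $\{1,\dots,n\}$.

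Call an affine function $g(s)=g(0)+\sum_jq_jv_j-\sum_ip_iu_i$ *ordered* if $(q_j)$ is non-increasing and $(p_i)$ is non-decreasing. Write $\hat g(s)$ for its value at the sorted version of $s$. By the rearrangement inequality, $\hat g$ is the maximum of all permuted copies of $g$, so it is symmetric and convex.

Let $\mathcal A_\lambda$ be the set of ordered affine functions $g$ such that:

- $g(0)=h(\lambda)$, and the coefficients of $g$ are constant on the blocks of $\lambda$;
- $g\ge h(\lambda)$ on the sorted vectors of $\mathcal C_\lambda$;
- $g\le\xi_{\rm pool}$ everywhere.

**Lemma 2.** *If $L$ is symmetric and convex with $R\le L\le\xi_{\rm pool}$, then each $\mathcal A_\lambda$ contains some $g\le L$.*

*Proof.* Since $L$ is finite and $L\ge h(\lambda)$ on $\mathcal C_\lambda$, the separation theorem gives an affine $g\le L$ with $g\ge h(\lambda)$ on $\mathcal C_\lambda$. Its linear part is non-negative on this cone, so we may lower its constant term to $h(\lambda)$.

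Permute the coefficients to make $g$ ordered. This preserves $g\le L$ and can only increase $g$ on sorted vectors. Then average the coefficients over each block. The result is ordered and at most $L$. Its value at $s$ is the previous value at the block average of $s$, and block averaging preserves the set of sorted vectors of $\mathcal C_\lambda$. ∎

For an ordered block-constant $g$, it suffices to check the two inequalities defining $\mathcal A_\lambda$ on sorted block-constant vectors. Indeed, sorting and then block averaging cannot decrease $g$ or increase $\xi_{\rm pool}$. For $\lambda\in\Lambda$, these vectors form a cone of dimension at most $2K+2$. On that cone, $\xi_{\rm pool}$ is a maximum of at most $(b+1)^{K+1}$ affine functions, since each block of positives chooses one value of $r$.

The inequalities can therefore be checked on finite generating sets of two polyhedra of dimension $O(K)$: the part of this cone in $\mathcal C_\lambda$, and the epigraph of $\xi_{\rm pool}$ over the cone. So $\mathcal A_\lambda$ is a polyhedron. It is bounded because $\xi_{\rm pool}$ is Lipschitz, and nonempty by Lemma 2.

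**Algorithm 1: Constructing $\xi_{\min}$**

1. Set $F=\{0\}$, and write $L_F=\max_{g\in F}\hat g$.
2. While $L_F<h(\lambda)$ somewhere on $\mathcal C_\lambda$ for some $\lambda\in\Lambda$:
   - (a) Choose a sorted $s$ with $L_F(s)<\min_{g\in\mathcal A_\lambda}g(s)$, such that within each $\mathcal A_\mu$, distinct vertices take distinct values at $s$.
   - (b) Let $c=\max_{\mu\in\Lambda}\min_{g\in\mathcal A_\mu}g(s)$, attained at $\mu^*$.
   - (c) Add the cut $g(s)\le c$ to every $\mathcal A_\mu$.
   - (d) Add the single remaining element of $\mathcal A_{\mu^*}$ to $F$.
3. Output $\xi_{\min}=L_F$.

*Proof of Theorem 5.* We check validity, minimality and cost in turn.

*Validity.* If the loop condition holds, it holds at a sorted block-constant $s_0\in\mathcal C_\lambda$, where $L_F(s_0)<h(\lambda)\le\min_{\mathcal A_\lambda}g(s_0)$. Take $s=s_0+\varepsilon(\eta,\eta^2,\dots,\eta^{m+n})$ with $0<\eta<1$. This vector is sorted. It retains the strict inequality when $\varepsilon>0$ is small relative to the gap and the Lipschitz constant of $\xi_{\rm pool}$. Each pair of distinct vertices excludes at most $m+n$ values of $\eta$, so step (a) is possible.

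The cut leaves every $\mathcal A_\mu$ nonempty and reduces $\mathcal A_{\mu^*}$ to one vertex. Since $c>L_F(s)$, no profile is chosen as $\mu^*$ twice. The loop thus ends within $|\Lambda|$ rounds. Lemma 1 gives $\xi_{\min}\ge R$, and symmetry of $\xi_{\rm pool}$ gives $\xi_{\min}\le\xi_{\rm pool}$.

*Minimality.* Every cut $(s,c)$ satisfies $\xi_{\min}(s)\le c$. Earlier members of $F$ satisfy the cut because $L_F(s)<c$, and the others are chosen subject to it.

Let $L$ be convex with $R\le L\le\xi_{\min}$, and let $\bar L$ be the average of its permuted copies. Then $R\le\bar L\le\xi_{\min}$. For each chosen profile $\mu^*$, Lemma 2 gives some $g\le\bar L$ in the original $\mathcal A_{\mu^*}$. This $g$ satisfies every cut, so it is the element that was added to $F$. By symmetry, $\bar L\ge\hat g$.

Since also $\bar L\ge0$, we get $\bar L=\xi_{\min}$. Every permuted copy of $L$ is at most $\xi_{\min}$, so $L=\xi_{\min}$.

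*Cost.* The loop test is a linear program over sorted block-constant vectors. Thus all polyhedra involved have dimension $O(K)$ and $(m+n)^{K^{O(1)}}$ constraints. Their generators, and the optima of linear programs over them, can be found by enumerating subsets of $O(K)$ constraints. A suitable $\eta$ is found by trying one more value than can be excluded. Summing over at most $|\Lambda|$ rounds gives the stated bound. ∎

## 7. COMPARISON WITH $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$

### 7.1 Ranges with $\alpha>0$

Here the tighter bounds can change the learned ranking substantially.

**Theorem 6.** *Let $a\ge1$ and $0<\rho<\alpha/\beta$, with $\rho m$ an integer. There is a sample in $\mathbb R^2$ on which, for all sufficiently large $C$, $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ has normalized risk $\rho$, while training with $\xi_{\rm pool}$ or $\xi_{\min}$ gives risk $0$.*

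*Proof.* Choose $M\in(\rho b,a)$ and a small $\eta>0$. Place one negative at $(M,0)$ and the others at $(-1,-1)$. Place $\rho m$ positives at $(0,-1-\eta)$ and the others at the origin.

At $w=(t,0)$ with $t$ large, every positive has $f_r(u_i)=r-a-t(r-1-M)\le0$ for all $r>a$. So both new bounds vanish there. Their values at the regularized solutions tend to zero as $C\to\infty$, and the integer-valued risk is eventually zero.

Now let $\gamma=(b-a)/(b-1)$ and $w^\circ=(0,\gamma)$. For a positive at the origin and $1\le r\le b$, we have $f_r=(r-a)_+-(r-1)\gamma$. This is convex in $r$ and vanishes at $r=1$ and $r=b$. Its term in (1) therefore has the subgradients $(0,0)$, $(M,0)$ and $(M-b+1,1-b)$, from $r=0,1,b$. Each other positive has the subgradient $(M-b+1,1+b\eta)$, from $r=b$.

With $\omega=\rho/(1-\rho)$, the equation

$$\omega\,(M-b+1,\,1+b\eta)+\mu_1(M,0)+\mu_2(M-b+1,\,1-b)=0$$

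has the positive solution $\mu_2=\omega(1+b\eta)/(b-1)$ and $\mu_1=(b-1-M)(\omega+\mu_2)/M$. At $\eta=0$, we have $\mu_1+\mu_2=\omega(b-M)/M<1$. For small $\eta$, zero is therefore interior to the subdifferential of $\xi_{\rm tight}$ at $w^\circ$. So $w^\circ$ is the unique minimizer, and the regularized solutions converge to it.

Near $w^\circ$, the positives at the origin have rank at most $1\le a$, and the others have rank $b$. The normalized risk is $\rho$. ∎

At $w=(t,0)$ above, $\xi_{\rm tight}\ge mMt$ while $\xi_{\rm pool}=0$, so no finite factor relates the two. The hinge losses at positions $a+1,\dots,b$ also vanish there. The upper estimate printed in [1, Theorems 2 and 4] for $\alpha>0$ thus needs an extra term for the top $a$ negatives, which is why we work with (1).

### 7.2 Ranges with $\alpha=0$

Pooling gives a strict improvement whenever $m,b\ge2$. At $u=(2,0,4,\dots,4)$ and $v=(2,0,-2,\dots,-2)$, we have $R=3$, $\xi_{\rm pool}=4$ and $\xi_{\rm tight}=5$. The next result determines the order of the largest gain that any admissible function can achieve.

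**Theorem 7.** *Let $a=0$, $b\ge2$ and $p=\lfloor\log_2b\rfloor$. Every admissible $L$ satisfies $\xi_{\rm tight}\le2(p+1)L$. Conversely, for some $m$ there are a minimal admissible $L$ and a vector $s$ with $\xi_{\rm tight}(s)\ge\frac p{24}L(s)>0$.*

*Proof.* The sequence $r\mapsto f_r(u_i)$ is concave and vanishes at $0$. Rounding a nonzero maximizer down to a power of two loses at most half its value. Hence $\xi_{\rm tight}\le2\sum_{k=0}^pG_{2^k}$, and Theorem 1 gives the first claim.

*An admissible function.* Let $u_{[i]}$ be the $i$-th smallest positive score. For integers $b\ge z_1\ge\dots\ge z_t\ge1$, where $0\le t\le m$, call $i<t$ a *drop* if $z_i>z_{i+1}$. Let $L$ be the maximum of $\sum_{i\le t}f_{z_i}(u_{[i]})$ over sequences whose drops all lie in $[M/b,2M]\cup[t/2,t]$ for some $M\ge1$. Then $L$ is symmetric, convex, and at most $\xi_{\rm tight}$.

To show $L\ge R$, let $z$ list the nonzero ranks in non-increasing order. If it has no drop, it is itself allowed. Otherwise choose the drop $i^*$ that maximizes $M=\min(i^*,t-i^*)$. Every drop is then at most $M$ or at least $t/2$.

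Raise $z_{i^*+1},\dots,z_{i^*+M}$ by one, and lower the first $\ell=\lceil M/b\rceil$ entries to $z_\ell$. The new sequence is allowed, and its sum has increased by at least $M-(\ell-1)b>0$.

Among its score differences $v_{(j)}-u_{[i]}$, only the $M$ new ones can be negative. If position $i^*+k$ had rank $r$, its new difference is at least $v_{(r+1)}-v_{(r)}$. Position $k\le i^*$ has entry at least $r+1$, so it contributes $v_{(r)}-u_{[k]}\ge v_{(r)}-v_{(r+1)}$. The differences thus have non-negative sum, and $L\ge R$.

*A point with a large gap.* Put $Q=2b$ and $A=(2Q)^p$. Let $v_j=-Q^{l(j)}$, where $l(j)=\max(1,\lceil\log_2j\rceil)$. For each *level* $k=1,\dots,p$, take $(2Q)^{p-k}$ positives with score $1-2Q^k$. At level $k$,

$$f_r=\sum_{j\le r}\big(2Q^k-Q^{l(j)}\big).$$

Choosing $r=2^k$ at level $k$ gives $\xi_{\rm tight}(s)\ge pA$. On the other hand, $f_r\le0$ if $k<l(r)$, and $f_r\le2^{l(r)+1}Q^k$ otherwise. Hence $G_r\le2A\sum_{k\ge l(r)}2^{l(r)-k}\le4A$ for every $r$.

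In the order $u_{[1]},u_{[2]},\dots$, successive level boundaries have ratio greater than $2Q$. So each of the intervals $[M/b,2M]$ and $[t/2,t]$ meets at most two levels. The remaining positions up to $t$ form at most two intervals, on each of which $z_i$ is constant. Any allowed sum therefore splits into at most six parts, each with constant score or constant $z_i$. Each part is at most $\max_rG_r$, so $L(s)\le24A$.

*Making it minimal.* Sort $s$, and run Algorithm 1 with $\xi_{\rm tight}$ in place of $\xi_{\rm pool}$ and with the initial cut $g(s)\le L(s)$. By the proof of Lemma 2, this cut leaves every $\mathcal A_\lambda$ nonempty. The proof of Theorem 5 then yields a minimal admissible function whose value at $s$ is at most $L(s)$. That value is positive by Theorem 1. ∎

## 8. CONCLUSION

The convex upper bound of $\mathrm{SVM}^{\mathrm{tight}}_{\mathrm{pAUC}}$ can be tightened for every false positive range while keeping near-linear cost per iteration. For $\beta\le2\alpha$ the resulting bound is the best possible improvement, and for all ranges it can be lowered to a minimal bound.

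Our results are theoretical, and we have not measured test accuracy. The general construction has large exponents, and its cost is counted in arithmetic operations rather than bits. Whether a minimal admissible bound can be evaluated in polynomial time when $\alpha=0$ remains open.
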